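# Edmonds–Giles Polyhedra of Nearly Submodular Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the function defining an Edmonds–Giles polyhedron on $n$ nodes satisfies each required submodular inequality only up to an additive error $\varepsilon$, and that Frank's feasibility condition holds. We determine how much the right-hand sides must be raised, in the worst case, before a real solution exists. The answer is $\Theta(\varepsilon\log n)$ for intersecting families and $\Theta(\varepsilon\sqrt n)$ for crossing families, although the two models are equivalent when $\varepsilon=0$. Approximate forms of the separation theorem and of the min–max theorem are deduced. The main tool is an uncrossing procedure for polynomially many sets which spends $O(\sqrt n)$ steps per set.

## 1. INTRODUCTION

Edmonds and Giles [3] studied flows whose net inflow into each member of a set family is bounded by a submodular function. In [6] Frank characterized the existence of such a flow. For an intersecting family his condition involves disjoint members. For a crossing family it involves disjoint intersections of co-disjoint members, and it is obtained by rewriting the crossing system as an intersecting one.

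The purpose of this paper is to find out what survives when the submodular inequality may fail by $\varepsilon$. This happens, for example, when the values of a submodular function are rounded. Frank's conditions remain necessary. We prove that they remain sufficient for a real solution if the right-hand sides are raised by $O(\varepsilon\log n)$ in the intersecting case and by $O(\varepsilon\sqrt n)$ in the crossing case. Both orders are best possible, so the equivalence of the two models is not stable. Moreover, the loss of order $\varepsilon\sqrt n$ cannot be avoided by any necessary condition which examines one cut at a time.

The closest earlier work known to us is that of Chierichetti, Dasgupta and Kumar [2]. They showed that a nearly submodular function on all subsets is within $O(\varepsilon n^2)$ of a submodular one, and that the distance can be $\Omega(\varepsilon\sqrt n)$. Their correction, a concave function of cardinality, gives the bound $O(\varepsilon n^2)$ in our problem too. Their lower bound concerns a different quantity: for the functions they consider, our loss is logarithmic. For nearly *modular* functions on all subsets, Kalton and Roberts [11] proved a bound independent of $n$; see [4, 9] for improvements.

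Each uncrossing step may lose $\varepsilon$, so we have to count steps. Polynomial bounds for uncrossing games were given by Hurkens, Lovász, Schrijver and Tardos [10], Karzanov [12] and Hirai [8]. We have no adversary and a weaker goal than a cross-free family, but we need the exact order of the cost per set. The steps will be scheduled by sorting networks [1, 13], much as sets are recombined along concentrators in [11]. Comparator circuits and submodular inequalities are also linked in [15].

Section 3 treats intersecting families and Section 4 the separation theorem. The main result, on crossing families, is in Section 5. Section 6 deals with optimization and with integer solutions.

## 2. PRELIMINARIES

Let $G=(V,E)$ be a digraph with $n\ge2$ nodes. Let $f\le g$ be bounds on its arrows, where $f$ may be $-\infty$ and $g$ may be $+\infty$. An arrow with both bounds infinite is *free*. Write $\rho_x(Z)$ and $\delta_x(Z)$ for the sum of $x$ over the arrows entering and leaving $Z$, and put
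$$\lambda_x=\rho_x-\delta_x,\qquad \kappa=\rho_f-\delta_g .$$
The function $\lambda_x$ is modular and vanishes on $\varnothing$ and $V$. We identify such functions with vectors. Logarithms are to base 2.

Sets $A,B$ are *intersecting* if $A\cap B$, $A-B$ and $B-A$ are nonempty, and *crossing* if also $A\cup B\ne V$. An intersecting (crossing) family $\mathscr B$ contains the intersection and union of each of its intersecting (crossing) pairs. A function $b:\mathscr B\to\mathbb R$ is *$\varepsilon$-submodular* on $A,B$ if
$$b(A)+b(B)\ge b(A\cap B)+b(A\cup B)-\varepsilon .$$
A vector $x\in\mathbb R^E$ is *$K$-feasible* if
$$\lambda_x(B)\le b(B)+K\quad(B\in\mathscr B),\qquad f\le x\le g. \tag{1}$$

We work with lists of members of $\mathscr B$, repetitions allowed. For a list $\mathscr L$ let $b(\mathscr L)$ be the sum of $b$ over $\mathscr L$. A *step* replaces an intersecting pair (in Section 5, a crossing pair) by its intersection and union. It preserves the length of the list and the number of members containing each node. It raises $b(\mathscr L)$ by at most $\varepsilon$.

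Let $\mathscr D$ consist of disjoint sets, let $H$ be a further nonempty set, and let $D_1,\dots,D_p$ be the sets of $\mathscr D$ which meet $H$. To *transfer* $H$ into $\mathscr D$ is to replace $H,D_1,\dots,D_p$ by $H\cup D_1\cup\dots\cup D_p$, which stays in $\mathscr D$, and the *remnants* $H\cap D_1,\dots,H\cap D_p$. This is done by uncrossing $H\cup D_1\cup\dots\cup D_{j-1}$ with $D_j$ for $j=1,\dots,p$. A nested pair needs no step, so at most $p$ steps are used. If $H$ and $\mathscr D$ together miss a node, each pair which is not nested is crossing.

Certain lists will be called *layers*, and each layer will have a *support* $Z\subseteq V$. In both cases to be considered the following hold.

(L1) A single member $B$ is a layer with support $B$. The empty list is a layer with empty support, and it is the only one.

(L2) A layer has at most $n(n-1)$ members, and the sum of their characteristic vectors differs from $\chi_Z$ by a constant vector.

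By (L2), $\lambda_x(Z)$ is the sum of $\lambda_x$ over the layer. Hence a necessary condition for the existence of a $0$-feasible vector is
$$\kappa(Z)\le b(\mathscr L)\quad\text{for every layer }\mathscr L\text{ with support }Z. \tag{2}$$

To *sort* $R$ layers is to turn them, by steps, into $R$ layers of which the $i$th is supported on the nodes lying in at least $i$ of the given supports.

**LEMMA 1.** *Suppose that (2) holds and that any $N\le3n^4$ one-member layers can be sorted in $\tau N$ steps. Then a $2\tau\varepsilon$-feasible vector exists.*

*Proof.* Let $K\ge0$ be least such that a $K$-feasible vector $x$ exists, and assume $K>0$. Put $\sigma(B)=b(B)+K-\lambda_x(B)\ge0$. Linear programming duality gives weights $y_B\ge0$ of sum 1, positive only where $\sigma(B)=0$, such that $x$ minimizes
$$\sum_B y_B\lambda_x(B)=\sum_{uv\in E}(d(v)-d(u))\,x(uv),\qquad d=\sum_B y_B\chi_B,$$
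subject to $f\le x\le g$. Thus $x(uv)=f(uv)$ if $d(v)>d(u)$, and $x(uv)=g(uv)$ if $d(v)<d(u)$. Consequently
$$\lambda_x(Z)=\kappa(Z)\quad\text{for every set }Z=\{v:d(v)\ge t\}. \tag{3}$$
By Carathéodory's theorem we may assume that at most $n+1$ weights are positive.

Let $M=2n^4$ and take $\lceil My_B\rceil$ copies of each $B$. This list has length $N$ with $2n^4\le N\le3n^4$. If $d'(v)$ of its members contain $v$, then $Md(v)\le d'(v)\le Md(v)+n+1$. Sort it into layers $\mathscr L_1,\dots,\mathscr L_N$. The sum of $\sigma$ over all members was zero, so it is now at most $\tau\varepsilon N$.

Call $i$ *bad* if $Md(v)<i\le d'(v)$ for some $v$. At most $n(n+1)$ indices are bad, and their layers have fewer than $n^4\le N/2$ members altogether. For any other $i$ the support of $\mathscr L_i$ is $\{v:d(v)\ge i/M\}$. By (2) and (3), the sum of $\sigma$ over $\mathscr L_i$ is then at least $K|\mathscr L_i|$. Therefore $KN/2\le\tau\varepsilon N$. ∎

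A *round* of a sorting network divides the positions into prescribed groups and sorts each group. Fixed permutations between rounds are allowed. We use two results.

* Ajtai, Komlós and Szemerédi [1]: $N$ numbers can be sorted in $O(\log N)$ rounds with groups of size at most 2.
* Leighton [13]: if $q$ divides $m$ and $m\ge2q^2$, then $qm$ numbers can be sorted in four rounds with groups of size at most $m$.

A network can be run on layers, padded with empty layers if necessary. For each node $v$, the zeros and ones recording which supports contain $v$ are processed exactly as the network prescribes, so the layers come out sorted. If a group with $W$ members can always be sorted in $\gamma W$ steps, a round on layers with $N$ members in all takes at most $\gamma N$ steps.

## 3. INTERSECTING FAMILIES

Let $\mathscr B$ be an intersecting family with $\varnothing\notin\mathscr B$, and let $b$ be $\varepsilon$-submodular on intersecting pairs. Here a layer is a list of disjoint members, and its support is their union. Condition (2) is that of [6, Theorem 1]:
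$$\kappa\Big(\bigcup B_i\Big)\le\sum b(B_i)\quad\text{for disjoint }B_1,\dots,B_k\in\mathscr B. \tag{4}$$

**THEOREM 1.** (a) *If (4) holds, there is a $C_1\varepsilon\log n$-feasible vector, where $C_1$ is an absolute constant.*

(b) *For every $n\ge4$ there is a system satisfying (4) which has no $K$-feasible vector for $K<\frac\varepsilon2\log\lfloor\sqrt n\rfloor$.*

*Proof.* (a) Two layers are sorted by the usual uncrossing of partitions (cf. [14, Chapter 12]): transfer the members of the first, one by one, into the second. The second becomes a partition of the union of the supports, and the remnants partition their intersection. There are no more steps than remnants, hence no more steps than members. The network of [1] now gives $\tau=O(\log n)$ in Lemma 1.

(b) Let $m=\lfloor\sqrt n\rfloor$. It suffices to use $m^2$ nodes, since a node can be replaced by several copies joined by free arrows, each member containing all copies or none. Let $V=\{1,\dots,m\}^2$, with a free arrow from $(i,j)$ to $(i+1,j)$ for $i<m$. The members are
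$$B_a=\{(i,j):j\le a_i\},\qquad a\in\{1,\dots,m\}^m .$$
Let $P_a$ be the distribution of $a_i-i \pmod m$ for a uniformly chosen $i$. With $h$ denoting entropy, put
$$b(B_a)=\tfrac\varepsilon2\big(h(P_a)-\log m\big).$$
Passing from $a,a'$ to their coordinatewise minimum and maximum preserves $P_a+P_{a'}$. The standard inequalities
$$h(P)+h(Q)\le2h\big(\tfrac{P+Q}2\big)\le h(P)+h(Q)+2$$
therefore show that $b$ is $\varepsilon$-submodular on every pair.

No two members are disjoint. If $a$ is constant, $\kappa(B_a)=0=b(B_a)$, and otherwise $\kappa(B_a)=-\infty$. So (4) holds.

Consider the $m$ vectors $a$ for which $a_i-i$ is constant modulo $m$. Each has $b(B_a)=-\frac\varepsilon2\log m$. The node $(i,j)$ lies in $m-j+1$ of these sets, independently of $i$, so their values $\lambda_x(B_a)$ sum to zero for every $x$. Adding their inequalities in (1) gives $K\ge\frac\varepsilon2\log m$. ∎

## 4. APPROXIMATE SEPARATION

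The discrete separation theorem of [5] was extended to intersecting families in [6, Theorem 2]. The construction used there also carries Theorem 1 over.

**THEOREM 2.** *Let $\mathscr B,\mathscr P$ be intersecting families of nonempty sets. Let $b$ on $\mathscr B$ and $-p$ on $\mathscr P$ be $\varepsilon$-submodular on intersecting pairs. Suppose that $\sum p(P_i)\le\sum b(B_j)$ whenever the $P_i\in\mathscr P$ and the $B_j\in\mathscr B$ partition the same set. Then, for $K=C_1\varepsilon\log 2n$, some $m\in\mathbb R^V$ satisfies $m\le b+K$ on $\mathscr B$ and $m\ge p-K$ on $\mathscr P$.*

*Proof.* Take a copy $V'$ of $V$ and free arrows $v'v$. Adjoin to $\mathscr B$ the copy $P'$ of each $P\in\mathscr P$, with value $-p(P)$. The function $\kappa$ is zero on sets of the form $S\cup S'$ and $-\infty$ elsewhere, so (4) is our hypothesis. Apply Theorem 1 and put $m(v)=x(v'v)$. ∎

## 5. CROSSING FAMILIES

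Now let $\mathscr B$ be a crossing family with $\varnothing,V\notin\mathscr B$, and let $b$ be $\varepsilon$-submodular on crossing pairs. Call the complement of a member a *hole*. Steps may equally be performed on holes.

A *cell* is a nonempty set $X$ together with a partition of $V-X$ into holes. Its *weight* $w(X)$ is the number of these holes. The set $V$ is the only cell of weight zero. A layer now consists of pairwise disjoint cells. Its members are the complements of their holes, and its support is the union of the cells.

The members belonging to $X$ have characteristic vectors summing to $\chi_X+(w(X)-1)\chi_V$, so (L1) and (L2) hold. Condition (2) is that of [6, Theorem 1′]:
$$\kappa\Big(\bigcup X_i\Big)\le\sum_{i,j}b(B_{ij}) \tag{5}$$
whenever the $X_i$ are disjoint nonempty sets and each $X_i$ is the intersection of members $B_{ij}$ with pairwise disjoint complements.

**THEOREM 3.** (a) *If (5) holds, there is a $C_2\varepsilon\sqrt n$-feasible vector, where $C_2$ is an absolute constant.*

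(b) *For every $n\ge4$ there is a system satisfying (5) which has no $K$-feasible vector for $K<\frac\varepsilon2(\lfloor\sqrt n\rfloor-1)$. This system even has the following property: for every $Z\subseteq V$ there is a $z\in\mathbb R^V$ with $z(V)=0$, $z\le b$ on $\mathscr B$, and $z(Z)\ge\kappa(Z)$.*

*Proof of* (b). Let $k=\lfloor\sqrt n\rfloor-1$. The nodes are $c_1,\dots,c_k$, $r_1,\dots,r_k$ and a set $T$. The set $T$ contains grid nodes $v_{ij}$ $(1\le i,j\le k)$ and at least one other node $o$. The arrows are free and form a spanning path of $T$.

A *column set* consists of some $c_j$ and any subset of $\{v_{1j},\dots,v_{kj}\}$. A *row set* consists of some $r_i$ and any subset of $\{v_{i1},\dots,v_{ik}\}$. The members are the column sets $C$ and the complements of the row sets $Q$, with
$$b(C)=-\tfrac\varepsilon2(|C|-1),\qquad b(V-Q)=-\tfrac\varepsilon2(|Q|-1).$$
Two members of the same kind cross only if they come from the same column or the same row. Their intersection and union are then members, and $b$ is modular on the pair. The sets $C$ and $V-Q$ cross only if $C\cap Q$ is a single grid node. The step then deletes this node from both $C$ and $Q$, and raises the sum of the values by $\varepsilon$. So $\mathscr B$ and $b$ are as required.

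Define $z^+$ to be $\varepsilon/2$ on the grid and $-k\varepsilon$ on each $c_j$. Define $z^-$ to be $-\varepsilon/2$ on the grid and $k\varepsilon$ on each $r_i$. Let both vanish elsewhere, except that their values at $o$ make $z^\pm(V)=0$. Both are at most $b$ on $\mathscr B$.

If $Z\supseteq T$, then $z^+(Z)\ge0=\kappa(Z)$. If $Z\cap T=\varnothing$, then $z^-(Z)\ge0=\kappa(Z)$. Otherwise $\kappa(Z)=-\infty$. This proves the additional property, which implies (5) by (L2).

Finally take the $k$ full columns and the complements of the $k$ full rows. Every node of $T$ lies in exactly $k$ of these sets, so their values $\lambda_x$ sum to zero. Adding their inequalities gives $0\le-\varepsilon k^2+2kK$. ∎

By Lemma 1, part (a) is a consequence of the following statement.

**THEOREM 4.** *Any $N\le3n^4$ members of a crossing family, regarded as one-member layers, can be sorted in $O(N\sqrt n)$ steps.*

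The order is best possible. The $2k$ sets just considered, with $\varepsilon=1$, have total value $-k^2$. After sorting, no support splits $T$, so the total value is nonnegative by (5). Hence $k^2$ steps are needed.

To avoid a logarithmic factor we shall sort about $n^{1/6}$ layers at once, at a cost of $O(\sqrt n)$ per member. A bounded number of rounds will then suffice.

If $Y$ is a cell and $H$ is a hole with $Y\not\subseteq H$, we may transfer $H$ into the list of holes of $Y$. We call this a transfer *into $Y$*. It turns $Y$ into the cell $Y-H$, and its remnants partition $H-Y$.

**LEMMA 2.** *Two cells $X,Y$ which meet can be turned into cells $X\cap Y$ and $X\cup Y$. The number of steps is at most $w(X)+w(Y)$, and also at most*
$$2w(Y)+\min\{w(X),|Y-X|\}.$$

*Proof.* Transfer the holes of $X$ into $Y$ one by one. Then $Y$ becomes $X\cap Y$, and the remnants partition $V-(X\cup Y)$. There are at most $w(X)+w(Y)$ remnants, which gives the first bound.

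Suppose that $H$, at its turn, meets $p$ holes of the receiving cell. Each of these contains an original hole of $Y$, because $H$ is disjoint from the holes transferred earlier. If $p\ge2$, the number of holes containing an original one drops by $p-1\ge p/2$. Such transfers therefore take at most $2w(Y)$ steps in all. If $p=1$, a step is needed only when $H$ meets $Y$. At most $\min\{w(X),|Y-X|\}$ holes of $X$ do so. ∎

We call this operation a *merge*. Put $s=\sqrt n$, and for a list of cells define
$$\Phi=\sum_{\text{holes }H}\min\{|H|,2s\},\qquad \Psi=\sum_{\text{cells }X}\min\{|X|,s\}.$$
A concave function of cardinality is submodular. Hence no step increases $\Phi$ and no merge increases $\Psi$.

The next lemma handles the expensive situation, in which one cell absorbs many others. Its point is that the expensive steps can be charged either to these potentials or to the holes of the union.

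**LEMMA 3.** *Let $Y_1,\dots,Y_q$ be disjoint cells, each meeting the cell $X$, and let $W$ be the total weight of all these cells. They can be turned into the cells $X\cap Y_1,\dots,X\cap Y_q$ and $U=X\cup Y_1\cup\dots\cup Y_q$ in at most*
$$(2+\sqrt{2s})\,W+2s+s\,w(U)+\Delta$$
*steps, where $\Delta\ge0$ is the decrease of $\Phi+\Psi$.*

*Proof.* Call the $Y_j$ *leaves* and the holes of $X$ *loose*. We repeatedly transfer a loose hole into a leaf, and declare the remnants loose. At all times the loose holes partition the set of those nodes of $V-X$ which have not been removed from a leaf. The $j$th leaf always contains $X\cap Y_j$, so every transfer is permitted.

Once no loose hole meets a leaf, the leaves are the sets $X\cap Y_j$ and the loose holes partition $V-U$. The resulting sets are those given by $q$ successive merges, so $\Psi$ has not increased. We make the transfers in three stages.

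*Stage 1.* While some loose hole meets $p\ge2$ holes of a leaf, transfer it into that leaf. The weight of the leaf drops by $p-1$, so this stage takes at most $2W$ steps.

Consider the position at the end of Stage 1. If a loose hole $H$ meets a leaf $Y$ and is not contained in it, then $H-Y$ lies in a single hole $D(H,Y)$ of $Y$. Call the pair $(H,Y)$ *narrow* if $|D(H,Y)|<2s$. These notions are now fixed.

From now on we transfer a loose hole only into leaves which it meets. Transfers of other loose holes add to the holes of $Y$ only nodes outside $H$. So when the remaining part $H'$ of $H$ is transferred into $Y$, there are two possibilities:

* $H'\subseteq Y$. Then $H'$ becomes a hole of the leaf, with no step and no remnant.
* At most one step is made, with the hole containing $D(H,Y)$. The only remnant is $H'-Y$, a nonempty subset of $D(H,Y)$.

In particular, loose holes are no longer split, and we keep the name $H$ for the remaining part.

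*Stage 2.* Perform the transfers of all narrow pairs. Let $u=\sqrt{2s}$. The successive remnants of a fixed $H$ strictly decrease, so at most $u$ of them have at most $u$ nodes. For a fixed $D=D(H,Y)$, the remnants coming from different loose holes are disjoint subsets of $D$. So at most $2s/u=u$ of them have more than $u$ nodes. There are $W$ holes altogether, hence this stage takes at most $uW$ steps.

*Stage 3.* Take the loose holes one at a time. Transfer each into all leaves which it meets, ending with a leaf in which it has the fewest nodes.

Call the $j$th leaf *small* if originally $|Y_j|<s$, and *large* otherwise. Each transfer removes a node from its leaf. The transfers into small leaves therefore number at most $\sum_{\text{small}}|Y_j-X|$, which is the decrease of their terms in $\Psi$. The terms of the large leaves do not grow, and that of $X$ grows by at most $s$. So these transfers take at most $s$ steps more than the decrease of $\Psi$.

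For a loose hole $H$, as it stands at the start of Stage 3, let $c(H)$ be the number of steps spent on its transfers into large leaves. There are at most $n/s=s$ large leaves, so $c(H)\le s$. If $H$ is not covered by the leaves, what remains of it is a hole of $U$. Such holes contribute at most $s\,w(U)$ to $\sum c(H)$.

Suppose that $H$ is covered by the leaves, and let $H^*$ be its part in the last leaf. If $|H^*|>s$, then $H$ has more than $s$ nodes in each leaf it meets, so $c(H)\le|H|/s$. The loose holes are disjoint, so these contribute at most $s$ altogether.

There remains the case $|H^*|\le s$. No narrow pair is left, so every step on $H$ enlarges a hole which already has at least $2s$ nodes. The transfers of $H$ thus decrease $\Phi$ by
$$\min\{|H|,2s\}-|H^*| .$$
This is at least $c(H)$, since $|H^*|+c(H)$ is at most both $|H|$ and $2s$. These holes are therefore paid for by the decrease of $\Phi$. Adding the estimates proves the lemma. ∎

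**LEMMA 4.** *Let cells different from $V$, of total weight $W$, form a connected hypergraph with union $U$. They can be turned into the cell $U$ and further cells which cover each node of $U$ once less often than the given ones. This takes at most*
$$11n^{1/3}W+s\,w(U)+\Delta$$
*steps, where $\Delta\ge0$ is the decrease of $\Phi+\Psi$.*

*Proof.* Put $a=n^{1/3}$. Initially all cells are *active*. When two active cells are merged, the union is active and the intersection is set aside. The active cells thus remain connected, and the number of cells covering a node never changes.

The *load* of an active cell is the total initial weight of the cells from which it was formed. It bounds the weight of the cell. Call the cell *light* if its load is less than $a$, and *heavy* otherwise.

First merge two light cells which meet, as long as this is possible. There are at most $W$ cells, so by Lemma 2 this takes at most $2aW$ steps. The light cells are now disjoint. If no cell is heavy, only one is active and we are done.

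Otherwise there are $j$ heavy cells, where $1\le j\le W/a$. Let $X$ be one of them. While other heavy cells remain, one of them meets $X$ or meets a light cell which meets $X$. Merge $X$ with these one or two cells in turn, always calling the union $X$. There are at most $2j$ such merges. Over the absorbed cells $Y$, the weights sum to at most $W$ and the numbers $|Y-X|$ sum to at most $n$. By Lemma 2 the number of steps is at most
$$2W+\min\{2W^2/a,\;n\}\le2W+W\sqrt{2n/a}=(2+\sqrt2\,a)W .$$

The remaining light cells are disjoint and all meet $X$. Apply Lemma 3 to them. We have $\sqrt{2s}\le\sqrt2\,a$, and $W\ge a$ gives $2s\le2aW$. Apart from $s\,w(U)+\Delta$, the total is at most $(8+2\sqrt2)aW<11aW$. ∎

**LEMMA 5.** *Any $R$ layers with $W$ members altogether can be sorted in $(11Rn^{1/3}+4\sqrt n)\,W$ steps.*

*Proof.* Put all their cells into a pool and make $R$ passes. If the pool contains the cell $V$, the pass removes one copy of it as the next layer. Otherwise apply Lemma 4 to each component of the pool, and remove the resulting unions as the next layer. In either case every covered node is covered once less. So the $i$th layer has the required support, and the pool ends empty.

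The terms $11n^{1/3}W$ add up to at most $11Rn^{1/3}W$. Each union $U$ leaves the pool, so the terms $s\,w(U)$ add up to at most $sW$.

Count the removed cells too in $\Phi$ and $\Psi$. Initially $\Phi\le2sW$. The initial cells equal to $V$ never change, and the others contribute at most $sW$ to $\Psi$. Hence the terms $\Delta$ add up to at most $3sW$. ∎

*Proof of Theorem 4.* Let $R$ be the least power of two which is at least $\max\{16,n^{1/6}\}$. Then $R\le16n^{1/6}$, and Lemma 5 sorts a group of at most $R$ layers in $180\sqrt n$ steps per member.

Suppose that $m\ge16$ is a power of two and that $m$ numbers can be sorted in $t$ rounds with groups of size at most $R$. The largest power of two $q$ with $2q^2\le m$ satisfies $q\ge\sqrt m/2\ge m^{1/4}$. By Leighton's theorem, $qm\ge m^{5/4}$ numbers can be sorted in $4t$ such rounds.

Start with $m=R$ and $t=1$, and repeat this fifteen times. We obtain a network with $4^{15}$ rounds for at least $R^{28}\ge3n^4$ numbers. Each round takes at most $180N\sqrt n$ steps. ∎

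This completes the proof of Theorem 3. We have not tried to obtain a good constant.

The proof is constructive. Assume that the data are rational, with a known bound on their size. Assume also that oracles evaluate $b$ and, for a given modular $z$, return a member minimizing $b-z$. Then the following procedure is polynomial, though not combinatorial.

**ALGORITHM FOR SOLVING (1) APPROXIMATELY**

*Output.* **Either** a $C_2\varepsilon\sqrt n$-feasible vector **or** a layer violating (5).

*Step 1.* By the ellipsoid method [7], find the least $K\ge0$ in (1) and a $K$-feasible $x$. If $K\le C_2\varepsilon\sqrt n$, return $x$.

*Step 2.* Find dual weights $y$, at most $n+1$ of them positive, and list $\lceil2n^4y_B\rceil$ copies of each $B$.

*Step 3.* Sort the list as in Theorem 4. By the proof of Lemma 1, one of the resulting layers violates (5). Return it.

It is worth locating the loss in the two-step method of [6, Section 5]. Its first step finds a modular $z\le b$ with $z(V)=0$, by separating the members which avoid a fixed node from the complements of those which contain it. Under (5), Theorem 2 applies to these two families and gives such a $z$ with error only $O(\varepsilon\log n)$. The square root arises in the second step, where the bounds on the arrows have to be met.

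## 6. OPTIMIZATION AND INTEGER SOLUTIONS

Keep the setting of Section 5 and let $\omega\in\mathbb R^E$. Let $\mu(K)$ be the supremum of $\omega x$ over the $K$-feasible vectors. Let $\beta(Z)$ be the least value of a layer with support $Z$, or $+\infty$ if there is none.

For $\pi\in\mathbb R^V$ with distinct values $\pi_0>\dots>\pi_k$, put $Z_i=\{v:\pi(v)>\pi_i\}$ and
$$\gamma(\pi)=\sup_{f\le x\le g}\sum_{uv\in E}\big(\omega(uv)-\pi(v)+\pi(u)\big)x(uv),$$
$$\theta(\pi)=\gamma(\pi)+\sum_{i=1}^k(\pi_{i-1}-\pi_i)\,\beta(Z_i).$$
For $\varepsilon=0$ the next theorem is a form of the Edmonds–Giles min–max relation over the reals.

**THEOREM 5.** *If (5) holds, then $\mu(0)\le\inf_\pi\theta(\pi)\le\mu(C_2\varepsilon\sqrt n)$.*

*Proof.* For every $z$ with $z(V)=0$ we have
$$\sum_v\pi(v)z(v)=\sum_i(\pi_{i-1}-\pi_i)\,z(Z_i). \tag{6}$$
Taking $z=\lambda_x$ for a $0$-feasible $x$ gives the first inequality.

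Let $K=C_2\varepsilon\sqrt n$. A $K$-feasible vector exists, and we may assume that $\mu(K)$ is finite. By duality there is a $y\ge0$ such that
$$\mu(K)=\gamma(\pi)+\sum_By_B\,(b(B)+K),\qquad \pi=\sum_By_B\chi_B .$$

Choose any real numbers $t_i\le\beta(Z_i)$ and form a new digraph on $V$. Connect each class of nodes with equal $\pi$ by free arrows. For $i=1,\dots,k$ add an arrow with bounds $t_i$ and $+\infty$ from the class of value $\pi_i$ to the class of value $\pi_{i-1}$. The new $\kappa$ equals $t_i$ on $Z_i$, zero on $\varnothing$ and $V$, and $-\infty$ elsewhere. So (5) holds for this digraph too.

Theorem 3 yields a modular $z\le b+K$ with $z(V)=0$ and $z(Z_i)\ge t_i$. By (6),
$$\sum_By_B\,(b(B)+K)\ge\sum_v\pi(v)z(v)\ge\sum_i(\pi_{i-1}-\pi_i)\,t_i .$$
Letting $t_i$ tend to $\beta(Z_i)$ gives $\mu(K)\ge\theta(\pi)$. ∎

Finally, the integrality statements of [6] are far less stable. Let $b,f,g$ be integral and $\varepsilon=1$. By total unimodularity, a $K$-feasible vector can be rounded within its bounds so that each $\lambda_x(v)$ changes by less than 1. The rounded vector is $(K+n/2)$-feasible.

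A loss linear in $n$ cannot be avoided. For even $n$, let $z_0$ be $\frac12$ on half of the nodes and $-\frac12$ on the rest. Let $b(B)=\lceil z_0(B)\rceil$ for all nonempty $B$, and let $G$ be a spanning path of free arrows. Then $b$ is 1-submodular on all intersecting pairs, and a $0$-feasible real vector exists.

For integral $x$, however, the entries of $\lambda_x-z_0$ have absolute value at least $\frac12$ and sum to zero. On the set $B$ of positive entries we get $\lambda_x(B)-b(B)\ge n/4-1/2$. Thus for integer solutions the worst-case loss is $\Theta(n)$ in both models.
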